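\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6in,9in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\loc}{loc}

\begin{document}
\title{Monte Carlo CAVI at a Fixed Sample Size:\\ Adaptive TAP Equations for Log-Concave Linear Models with Delocalised Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo Co-ordinate Ascent Variational Inference (MC-CAVI) is run with a small number $N$ of samples on models of large dimension $d$, but its justification lets $N\to\infty$ with $d$ fixed. We determine what it computes for each finite $N$. We consider targets with a well-conditioned Gaussian factor and one log-concave factor per co-ordinate, which may impose a \emph{hard constraint}. Blocks are scalar, and samples are exact and kept until their block is next updated. The long-run mean, covariance and marginals of the trace are then given by an explicit system of Thouless--Anderson--Palmer (TAP) type, which corrects CAVI by an Onsager term of order $1/N$. The error, averaged over co-ordinates, is small whenever $d^{-1}\sum_{i\ne j}\Gamma_{ij}^4$ is small, where $\Gamma$ is the covariance matrix returned by the system itself. This holds uniformly in $d$, $N$ and the log-concave factors, with no randomness in the design and no high-temperature condition. For $N=1$ the algorithm is the Gibbs sampler, and the system is the adaptive TAP system of Opper and Winther, or equivalently the fixed-point equations of Expectation Propagation (EP). So the same checkable condition guarantees that EP gives the posterior marginals, covariance and log-evidence with small error per co-ordinate. For well-conditioned rotationally invariant designs the condition holds with high probability, simultaneously for all data and all log-concave factors.
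\end{abstract}

\section{Introduction}

Variational Inference (VI) replaces a posterior $\pi(z)\propto p(z,x)$ by a member $q$ of a tractable family, chosen to maximise
\[
\mathrm{ELBO}(q)=\E_q[\log p(z,x)]-\E_q[\log q(z)];
\]
see \cite{blei}. For the mean-field family $q=\prod_i q_i$, Co-ordinate Ascent VI (CAVI) cycles through the updates $q_i\propto\exp\{\E_{-i}[\log p(z,x)]\}$. Ye, Beskos, De Iorio and Hao \cite{ye} study MC-CAVI, in which the required expectations are estimated from $N$ samples. They prove that, under regularity conditions, a run started near an isolated local maximiser comes arbitrarily close to it with probability tending to one as $N\to\infty$.

Their main application lies in another regime: it has thousands of parameters and $N=10$. The iterates then keep fluctuating, and one reports averages over the trace. A limit in $N$ for a fixed model does not say what these averages are, or what the fluctuations mean.

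The question is hardest when each co-ordinate interacts weakly with many others and the combined effect is of order one. Regression with comparable numbers of observations and coefficients is the standard example, and there mean-field VI is known to be inaccurate \cite{qiu}. At $N=1$, MC-CAVI is the Gibbs sampler. An answer for every $N$ must therefore contain a description of the exact high-dimensional posterior.

Statistical physics proposes such a description. The TAP equations \cite{tap} add an Onsager reaction term to the mean-field equations. Opper and Winther \cite{ow} gave an \emph{adaptive} version, in which the reaction is computed from the given interaction matrix and no random model for that matrix is needed. Its solutions are the fixed points of EP \cite{minka}. The derivation assumes that the field acting on each co-ordinate is Gaussian once that co-ordinate is removed. To our knowledge, the proofs available in the regime above are for random designs.

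\begin{remark}[Hard Constraints]
Constrained supports are a principal motivation in \cite{ye}. We allow each co-ordinate to be confined to an arbitrary interval, and our bounds do not depend on any smoothness of the prior. Constraints that tie several co-ordinates together are not covered.
\end{remark}

We work with a well-conditioned Gaussian factor multiplied by univariate log-concave factors (Assumption \ref{as:target}), and with scalar blocks and exact, stored samples (Assumption \ref{as:alg}). In this setting we obtain three results.
\begin{itemize}
\item[(i)] For every $N$ we give a solvable system of equations whose output includes a covariance matrix $\Gamma$. If $d^{-1}\sum_{i\neq j}\Gamma_{ij}^4$ is small, the solution describes the long-run mean, covariance and marginals of MC-CAVI, on average over co-ordinates (Theorem \ref{th:main}).
\item[(ii)] The case $N=1$ is a dimension-free guarantee for adaptive TAP and EP on one given data set (Corollary \ref{cor:ep}). Its hypothesis is computed from the output of EP and does not involve the unknown posterior.
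\item[(iii)] We verify the hypothesis for rotationally invariant designs with any fixed condition number (Proposition \ref{pr:haar}).
\end{itemize}

\begin{remark}[Earlier Work]
For log-concave targets, convergence to the mean-field optimum is known for CAVI \cite{al,lz} and for a particle scheme with many particles \cite{du}. That optimum is accurate when the sum of the squared interactions is $o(d)$ \cite{ms,lmy}; here the sum may be of order $d$. Beyond that range, the cavity method has been made rigorous for log-concave models with independent disorder \cite{st}. TAP formulas for linear models have been proved for designs with independent entries \cite{qs,cflm,liuyu}, and for rotationally invariant designs at high temperature \cite{lfsw}. Several of these works allow priors that are not log-concave, which we do not. Universality over nearly deterministic designs is known for penalised point estimators \cite{dsl}. For EP there are error bounds for large samples in fixed dimension \cite{db}. There is also a formal expansion of the error in powers of the off-diagonal correlations \cite{opw}, which suggests a hypothesis like ours. We do not need that expansion to converge.
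\end{remark}

Section \ref{sec:alg} describes the algorithm and states the results. Section \ref{sec:ex} checks the hypothesis in examples, and Section \ref{sec:disc} discusses what remains open. Proofs are in the appendices.

\section{MC-CAVI with a Fixed Sample Size}\label{sec:alg}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell^r$ norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $W_2$ for the quadratic Wasserstein distance.

\subsection{Description of the Algorithm}

\begin{assumption}[Target]\label{as:target}
The target on $\R^d$ is
\begin{equation}\label{eq:target}
\pi(z)\propto\exp\Big\{-\tfrac12z^\top Az-\sum_{i=1}^dU_i(z_i)\Big\},\qquad I\preceq A\preceq KI,
\end{equation}
where each $U_i:\R\to\R\cup\{+\infty\}$ is convex and finite on some open interval.
\end{assumption}

Linear terms, and hence the response in a regression, are absorbed into the $U_i$. The lower bound on $A$ fixes the unit of length, so $K$ is a bound on the condition number. It may be any finite number. Put
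\[
J=\diag(A_{ii})-A,\qquad \rho_i(a)=e^{-U_i(a)-A_{ii}a^2/2},\qquad q_i(a|\lambda)=\rho_i(a)e^{\lambda a-\Lambda_i(\lambda)},
\]
where $\Lambda_i$ is the log-normaliser. If the current factors have mean vector $m$, CAVI replaces the $i$th factor by $q_i(\cdot|(Jm)_i)$. Its fixed point $m^\infty$ solves $m_i=\Lambda_i'((Jm)_i)$. It is the unique minimiser of the strongly convex function $\sum_i\Lambda_i^*(m_i)-\frac12m^\top Jm$, where $*$ denotes the Legendre transform.

\begin{assumption}[Algorithm]\label{as:alg}
MC-CAVI stores a vector $\bar z$ of estimated means. One iteration performs, for $i=1,\dots,d$ in turn:
\begin{itemize}
\item set $q_i=q_i(\cdot|(J\bar z)_i)$;
\item draw $z_i^{(1)},\dots,z_i^{(N)}$ independently from $q_i$, and replace $\bar z_i$ by their average.
\end{itemize}
\end{assumption}

The examples of \cite{ye} also estimate the moments of a block once per iteration and store them. They obtain the samples from an inner Markov chain, whereas our univariate draws are exact.

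\begin{lemma}\label{le:inv}
Under Assumptions \ref{as:target}--\ref{as:alg}, the array of samples is a positive Harris recurrent Markov chain with invariant density
\[
\Pi_N=\frac1{Z_N}\exp\Big\{\frac N2\,\bar z^\top J\bar z\Big\}\prod_{i=1}^d\prod_{n=1}^N\rho_i(z_i^{(n)}).
\]
\end{lemma}

Replicated targets of this kind are familiar from marginal MAP estimation \cite{same}. Note that $\Pi_1=\pi$, and that $Z_1$ is the normalising constant of \eqref{eq:target}. Define
\[
\bar m_N=\E_{\Pi_N}[\bar z],\qquad \Sigma_N=N\Cov_{\Pi_N}(\bar z).
\]
By the ergodic theorem, these are the almost sure limits of the empirical mean of the trace and of $N$ times its empirical covariance, from any starting point.

\subsection{The $N$-Sample TAP Equations}

Given $m\in\R^d$ and reaction coefficients $V_i\in[0,A_{ii}-1]$, define densities on $\R^N$ by
\begin{equation}\label{eq:Q}
Q_i(a^{(1)},\dots,a^{(N)})=\frac1{n_i}\exp\Big\{\frac{NV_i}2(\bar a-m_i)^2\Big\}\prod_{n=1}^Nq_i\big(a^{(n)}\,|\,(Jm)_i\big).
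\end{equation}
Here $\bar a$ is the average of the $a^{(n)}$ and $n_i$ is the normalising constant. Set
\[
v_i=N\Var_{Q_i}(\bar a),\qquad \Gamma=\big(\diag(V_i+1/v_i)-J\big)^{-1}.
\]

\begin{define}
The pair $(m,V)$ solves the $N$-sample TAP equations if
\begin{equation}\label{eq:tap}
\E_{Q_i}[\bar a]=m_i,\qquad \Gamma_{ii}=v_i,\qquad 1\le i\le d.
\end{equation}
Its localisation index is $\loc(\Gamma)=d^{-1}\sum_{i\ne j}\Gamma_{ij}^4$, and its free energy is
\[
\mathcal F_N=\sum_i\Lambda_i((Jm)_i)-\tfrac12m^\top Jm+\frac1N\Big\{\sum_i\log n_i+\frac12\log\frac{\det\Gamma}{\prod_iv_i}\Big\}.
\]
\end{define}

At $m=m^\infty$ the first two terms of $\mathcal F_N$ equal the optimal ELBO. The last term is the Onsager correction. The equations involve only univariate laws, namely those of $\bar a$, and a matrix inverse.

\begin{lemma}\label{le:exist}
Under Assumption \ref{as:target}, equations \eqref{eq:tap} have a solution for every $N\ge1$.
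\end{lemma}

We shall see that $0\prec\Gamma\preceq I$, so $\loc(\Gamma)\le\max_{i\ne j}\Gamma_{ij}^2$. If the off-diagonal entries have size $d^{-1/2}$, the index has size $1/d$, although $\Gamma$ is then far from diagonal.

\subsection{Theoretical Justification of the Equations}

\begin{theorem}\label{th:main}
For every $K\ge1$ and $\delta>0$ there is $\varepsilon=\varepsilon(K,\delta)>0$ with the following property. Let Assumptions \ref{as:target}--\ref{as:alg} hold, with any $d$ and $N$. Then every solution of \eqref{eq:tap} with $\loc(\Gamma)\le\varepsilon$ satisfies:
\begin{itemize}
\item[(i)] $|\bar m_N-m|^2\le\delta d/N^2$;
\item[(ii)] $\|\Sigma_N-\Gamma\|_F^2\le\delta d$;
\item[(iii)] $\sum_iW_2^2\big(\mathrm{Law}_{\Pi_N}(\bar z_i),\mathrm{Law}_{Q_i}(\bar a)\big)\le\delta d/N$;
\item[(iv)] $|N^{-1}\log Z_N-\mathcal F_N|\le\delta d/N$.
\end{itemize}
\end{theorem}

The powers of $N$ match the scales of the effects being described. Per co-ordinate, the shift of the mean has scale $1/N$, the fluctuations have scale $N^{-1/2}$, and the correction to the ELBO has scale $1/N$.

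For $N=1$, equations \eqref{eq:tap} are the adaptive TAP equations of \cite{ow}. In the language of EP, with one site for each $e^{-U_i}$, the Gaussian approximation is $\mathrm N(m,\Gamma)$, the tilted distributions are the $Q_i$, and $\mathcal F_1$ is the estimate of the log-evidence.

\begin{corollary}[Accuracy of EP]\label{cor:ep}
Let Assumption \ref{as:target} hold. If a solution of \eqref{eq:tap} for $N=1$ has $\loc(\Gamma)\le\varepsilon(K,\delta)$, then each of
\[
|\E_\pi z-m|^2,\qquad\|\Cov_\pi(z)-\Gamma\|_F^2,\qquad\sum_iW_2^2(\pi_i,Q_i),\qquad|\log Z_1-\mathcal F_1|
\]
is at most $\delta d$. Here $\pi_i$ is the $i$th marginal of $\pi$.
\end{corollary}

We deduce Theorem \ref{th:main} from a statement in which $N$ does not appear. Write $\gamma_\Gamma$ for the density of $\mathrm N(0,\Gamma)$.

\begin{define}\label{def:match}
A matched model is a density $\mu$ of the form \eqref{eq:target}, together with $S=\diag(s_i)\succeq0$, such that the following holds. With
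\[
\Gamma=(A+S)^{-1},\qquad v_i=\Gamma_{ii},\qquad\kappa_i=1/v_i-s_i,
\]
each density $\nu_i(a)\propto\exp\{-U_i(a)-\kappa_ia^2/2\}$ has mean $0$ and variance $v_i$.
\end{define}

The bounds on $A$ are equivalent to
\begin{equation}\label{eq:sandwich}
(KI+S)^{-1}\preceq\Gamma\preceq(I+S)^{-1}.
\end{equation}
A Schur complement gives $1\le\kappa_i\le A_{ii}\le K$, and $v_i\le1/\kappa_i\le1$. A matched model can be written as
\begin{equation}\label{eq:ratio}
\mu(y)=\frac1{\mathcal Z}\,\gamma_\Gamma(y)\prod_i\frac{\nu_i(y_i)}{\gamma_{v_i}(y_i)}.
\end{equation}

\begin{theorem}\label{th:core}
For every $K\geq 1$ and $\delta>0$ there is $\varepsilon>0$ such that every matched model with $\loc(\Gamma)\le\varepsilon$ satisfies
\[
|\E_\mu y|^2+\|\Cov_\mu(y)-\Gamma\|_F^2+\sum_iW_2^2(\mu_i,\nu_i)\le\delta d,\qquad|\log\mathcal Z|\le\delta d .
\]
\end{theorem}

The proof, in Appendix \ref{ap:core}, has two main steps. The first shows that, for smooth $U_i$, third cumulants are controlled by an $\ell^r$ norm of the linear response, for some $r>2$ independent of $d$. This gives approximate TAP equations when the \emph{true} covariance is delocalised. Our hypothesis concerns only $\Gamma$, so this step alone would be circular. The second step removes the circularity. We make a co-ordinate Gaussian whenever its row of the covariance is far from that of $\Gamma$, and use Brouwer's theorem to do so self-consistently. Because $r>2$, the error bound in the resulting model improves on itself, and it follows that few co-ordinates were made Gaussian by this rule.

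\subsection{Role of the Sample Size}

Let $\Gamma^\infty=\big(\diag(1/\Lambda_i''((Jm^\infty)_i))-J\big)^{-1}$. This is the linear response correction to the mean-field covariance \cite{gbj}.

\begin{proposition}\label{pr:N}
Under Assumption \ref{as:target}, every solution of \eqref{eq:tap} satisfies
\begin{equation}\label{eq:onsager}
m_i=\Lambda_i'((Jm)_i)+\frac{\Lambda_i'''((Jm)_i)\,(J\Gamma J)_{ii}}{2N}+O(N^{-3/2}).
\end{equation}
Moreover, $|m-m^\infty|^2=O(d/N^2)$ and $\|\Gamma-\Gamma^\infty\|_F^2=O(d/N)$. The constants depend only on $K$.
\end{proposition}

Under the hypothesis of Theorem \ref{th:main}, the sample size thus selects a point in a family of approximations. The family runs from the posterior at $N=1$ to mean-field VI with linear response at $N=\infty$. For a given average accuracy relative to CAVI, $N$ need not grow with $d$.

The fluctuations of the trace also carry information. Conditioning on the other blocks under $\Pi_N$ gives
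\[
(\Sigma_N)_{ii}=\E\big[\Var_{q_i}(z_i)\big]+N\Var\big(\E_{q_i}[z_i]\big).
\]
The first term is the variational variance, which \cite{ye} observe to be too small. The second is $N$ times the variance of the traceplot of the variational mean. By Theorem \ref{th:main}(ii), their sum is close on average to the corrected variance $\Gamma_{ii}$.

\section{Examples}\label{sec:ex}

\subsection{Rotationally Invariant Designs}

\begin{proposition}\label{pr:haar}
Let $d\ge3$ and $A=ODO^\top$, where $D$ is diagonal with entries in $[1,K]$ and $O$ is Haar distributed on the orthogonal group. With probability at least $1-e^{-d}$,
\[
\sup_{S\succeq0\ \mathrm{diagonal}}\loc\big((A+S)^{-1}\big)\le C_K\frac{\log^2d}{d}.
\]
\end{proposition}

Every solution of \eqref{eq:tap} has $\Gamma$ of this form. So, for $d\ge d_0(K,\delta)$, the conclusions of Theorem \ref{th:main} hold on one event for all $N$, all $U_i$ and all solutions. In particular, the $U_i$ may depend on $A$.

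\subsection{Models with Hard Constraints}

Consider regression with data $x\sim\mathrm N(Xz,\sigma^2I_n)$, known $\sigma$, and independent standard normal priors truncated to $z_i\ge0$. Priors of this type are used for the metabolite concentrations in \cite{ye}. Here $A=I+X^\top X/\sigma^2$. Suppose that $X$ and $XO$ have the same law for every orthogonal $O$, and that $\|X\|/\sigma$ is bounded. Then Proposition \ref{pr:haar} applies conditionally on the spectrum. The bound on $\|X\|/\sigma$ is arbitrary, and the model need not be well specified.

In probit regression with a standard normal prior, the latent variables have law $\mathrm N(0,I+XX^\top)$ restricted to an orthant. After rescaling, this satisfies Assumption \ref{as:target} with $K=1+\|X\|^2$. Proposition \ref{pr:haar} applies when $X$ is invariant under rotations on the left.

\subsection{A Non-Random Design}

Let $W$ be a symmetric conference matrix scaled so that $W^2=I$. It has zero diagonal and off-diagonal entries $\pm(d-1)^{-1/2}$. Take $A=(1+b)I+bW$ with $b>0$, and let all $U_i$ equal one even function. The map in the proof of Lemma \ref{le:exist} preserves constant vectors $V$. Hence there is a solution with $\Gamma$ a linear combination of $I$ and $W$, and $\loc(\Gamma)\le1/(d-1)$. Theorem \ref{th:main} applies for every fixed $b$ as $d\to\infty$, although $\|J\|_F^2=b^2d$.

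\section{Discussion}\label{sec:disc}

For the models considered here, MC-CAVI with a fixed sample size has an explicit deterministic description whenever the localisation index is small. The same argument justifies adaptive TAP and EP for an individual design, through a quantity that the user can compute.

Our errors are averages over co-ordinates, and a small fraction of the marginals may be inaccurate. We give no numerical value for $\varepsilon(K,\delta)$, and the one implicit in the proof is very small. We do not prove that the EP iteration converges, nor do we bound the length of the MC-CAVI run. Vector blocks, unknown noise variance and inner Markov chains, all present in the spectroscopy model of \cite{ye}, are left for future work.

\appendix

\section{Standard Facts}

A density $\propto e^{-\Phi}$ is $\alpha$-strongly log-concave if $\Phi-\alpha|\cdot|^2/2$ is convex, with the value $+\infty$ allowed. We use the following properties of such a law $\mu$; see \cite{bgl,sw} for (F1)--(F3).
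\begin{itemize}
\item[(F1)] $\Var f\le\alpha^{-1}\E|\nabla f|^2$, and the $n$th absolute central moment of a unit linear functional is at most $C_n\alpha^{-n/2}$. If $\Phi-\frac12y^\top Ay$ is convex with $A\succ0$, then $\Cov_\mu\preceq A^{-1}$. If $\Phi$ is smooth and $\nabla^2\Phi\preceq LI$, then $\Cov_\mu\succeq I/L$.
\item[(F2)] $W_2^2(\mu',\mu)\le\alpha^{-2}\,\E_{\mu'}|\nabla\log(\mu'/\mu)|^2$.
\item[(F3)] Marginals are $\alpha$-strongly log-concave. A sum of independent variables with constants $\alpha$ and $\alpha'$ has constant $(1/\alpha+1/\alpha')^{-1}$.
\item[(F4)] If $\E\nabla f=0$, then $\Var f\le(2\alpha)^{-1}\E|\nabla f|^2$. This is due to Cordero-Erausquelin, Fradelizi and Maurey \cite{cfm}.
\end{itemize}

\section{Proofs of Lemmas \ref{le:inv} and \ref{le:exist}}

\begin{proof}[Proof of Lemma \ref{le:inv}]
Let $f_i$ be the density of $\sqrt N\bar a$ when the $a^{(n)}$ are independent with density proportional to $\rho_i$. By (F3) it is $A_{ii}$-strongly log-concave. Since $A\succ0$, it follows that $Z_N<\infty$. As $J_{ii}=0$, the conditional law under $\Pi_N$ of the samples of block $i$ is $q_i(\cdot|(J\bar z)_i)^{\otimes N}$. The algorithm is therefore a Gibbs sampler for $\Pi_N$. The support is a product of intervals, so from every state the law after one iteration is equivalent to $\Pi_N$. This implies positive Harris recurrence \cite{tierney}.
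\end{proof}

\begin{proof}[Proof of Lemma \ref{le:exist}]
Fix $V$ in the box $\prod_i[0,A_{ii}-1]$. Put $\kappa_i=A_{ii}-V_i$ and
\[
F_i(b)=\log\int e^{ba+V_ia^2/2}f_i(a)\,da.
\]
By (F1), $0<F_i''\le1/\kappa_i$. In terms of $u=\sqrt Nm$, the first equation in \eqref{eq:tap} reads $u_i=F_i'((Ju)_i-V_iu_i)$. This is the stationarity condition for
\[
\sum_iF_i^*(u_i)+\tfrac12u^\top(\diag(V_i)-J)u.
\]
The Hessian of this function is at least $A$, and $|(F_i^*)'|\to\infty$ at the ends of the domain of $F_i^*$. So there is a unique stationary point. It is continuous in $V$ by the implicit function theorem, and so are the $v_i$.

Set $s_i=1/v_i-\kappa_i\ge0$, so that $\Gamma=(A+S)^{-1}$, and define
\begin{equation}\label{eq:V}
V_i'=J_{i,-i}\big((A+S)_{-i,-i}\big)^{-1}J_{-i,i}.
\end{equation}
Schur complements of $A$ are at least $1$, so $0\le V_i'\le A_{ii}-1$. Also,
\[
1/\Gamma_{ii}=A_{ii}+s_i-V_i'=1/v_i+V_i-V_i'.
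\]
The second equation in \eqref{eq:tap} is thus equivalent to $V'=V$, which has a solution by Brouwer's theorem.
\end{proof}

\section{Proof of Theorem \ref{th:core}}\label{ap:core}

Call a law $\mu\propto e^{-\Phi}$ of the form \eqref{eq:target} \emph{$L$-regular}, for $L\ge2$, if the $U_i$ are smooth, their derivatives of order two and higher are bounded, and
\[
H:=\nabla^2\Phi\preceq LI,\qquad|U_i'''|\le L.
\]
This property is preserved by linear tilts and by conditioning on a co-ordinate. In Appendices \ref{ap:cum}--\ref{ap:boot}, constants $C$ and those implicit in $O(\cdot)$ depend only on $L$.

\subsection{Third Cumulants}\label{ap:cum}

Let $\cum(\theta_1,\theta_2,\theta_3)$ be the joint cumulant of $\theta_1\cdot y$, $\theta_2\cdot y$ and $\theta_3\cdot y$.

\begin{lemma}\label{le:cum}
There is $r=r(L)\in(2,3]$ such that every $L$-regular law, with covariance $\Sigma$, satisfies
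\begin{align}
|\cum(\theta_1,\theta_2,\theta_3)|&\le C\,|\Sigma\theta_1|_r\,|\theta_2|\,|\theta_3|,\label{eq:c1}\\
|\cum(\theta_1,\theta_1,\theta_3)|&\le C\,|\Sigma\theta_1|_r^{r/2}\,|\theta_1|^{2-r/2}\,|\theta_3|.\label{eq:c2}
\end{align}
\end{lemma}

We use the Helffer--Sj\"ostrand representation \cite{hs} and the interpolation idea of Meyers \cite{meyers}. The two have been combined before for lattice fields; see \cite{cs}. The difficulty here is that $A$ has no dimension-free bound on $\ell^r$. We avoid it by centring the vector fields and estimating their Jacobians in Schatten norms $\|\cdot\|_{S_r}$, on which $A$ does act boundedly.

\begin{proof}
\emph{Step 1: representation.} Let $\cL=-\Delta+\nabla\Phi\cdot\nabla$, with semigroup $P_t=e^{-t\cL}$ and diffusion $Y_t$. The Jacobian $F_t$ of $Y_t$ in its starting point solves $\dot F_t=-H(Y_t)F_t$, so $\|F_t\|\le e^{-t}$. Higher derivatives of the flow also decay exponentially, which justifies the differentiations below.

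Given $\theta$, put
\[
X=\theta\cdot(y-\E y),\qquad u=\int_0^\infty P_tX\,dt,\qquad\psi=\nabla u,\qquad G=\nabla^2u.
\]
Then $\cL u=X$, and hence $\E[Xf]=\E[\psi\cdot\nabla f]$. In particular $\E\psi=\Sigma\theta=:w$. Differentiating $\cL u=X$ gives
\[
\cL\psi+H\psi=\theta,\qquad\cL G+HG+GH=-\diag(U_k'''\psi_k).
\]
By the Feynman--Kac formula, conditionally on $Y_0=y$,
\[
\psi(y)=\int_0^\infty\E[F_t^\top\theta]\,dt,\qquad G(y)=-\int_0^\infty\E\big[F_t^\top\diag(U_k'''\psi_k)(Y_t)\,F_t\big]\,dt.
\]
Consequently, for $r\geq 2$,
\begin{equation}\label{eq:pt}
|\psi|+\|G\|_F\le C|\theta|\ \text{ pointwise},\qquad\E\|G\|_{S_r}^r\le L^r\,\E|\psi|_r^r.
\end{equation}

\emph{Step 2: for some $r>2$, $\E|\psi|_r^r\le C|w|_r^r$.} For a vector field $f$, let $Tf$ be $(\cL+L)^{-1}[(LI-H)f]$ minus its mean. Since $0\preceq LI-H\preceq(L-1)I$, the norm of $T$ on $L^2(\mu;\R^d)$ is at most $1-1/L$. The equation for $\psi$ gives $\psi=w+T\psi$, because centring removes the constant $\theta/L$. Therefore $\psi=\sum_{n\ge0}T^nw$.

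Write $\nabla f=(\partial_jf_k)_{k,j}$ and
\[
\mathcal N(f)=(\E|f|_4^4)^{1/4}+(\E\|\nabla f\|_{S_4}^4)^{1/4}.
\]
We have $\nabla[(LI-H)f]=(LI-H)\nabla f-\diag(U_k'''f_k)$ and $\nabla P_tg=\E[\nabla g(Y_t)F_t]$. Together these give $(\E\|\nabla Tf\|_{S_4}^4)^{1/4}\le\mathcal N(f)$.

For a centred scalar function $g$, (F1) gives
\[
\E g^4\le4\E[g^2|\nabla g|^2]+\E g^2\,\E|\nabla g|^2,
\]
and so $\E g^4\le25\,\E|\nabla g|^4$. Apply this to each component of $Tf$. The rows $M_k$ of any matrix $M$ satisfy $\sum_k|M_k|^4\le\|M\|_{S_4}^4$. Hence $\mathcal N(Tf)\le(1+\sqrt5)\,\mathcal N(f)\le4\,\mathcal N(f)$.

Consider $w\mapsto T^nw$ as a map from $\ell^p$ to $L^p(\mu;\ell^p)$. Its norm is at most $(1-1/L)^n$ for $p=2$ and at most $4^n$ for $p=4$. By the Riesz--Thorin theorem, the norms decay geometrically for some $p=r(L)\in(2,3]$. Summing over $n$ proves the claim.

\emph{Step 3: a formula for the cumulant.} Let $B=\psi\cdot H\psi+\tr G^2$. The equation for $\psi$ gives $B=\theta\cdot\psi-\frac12\cL|\psi|^2$. Thus
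\[
\E[\psi\cdot\nabla B]=\E[XB]=\E[\psi\cdot G\theta]-\E[\theta\cdot G\psi]=0.
\]
Also $\E X^3=2\E[X\,\theta\cdot\psi]=2\E[\theta\cdot G\psi]$. Substitute $\theta=\cL\psi+H\psi$ and integrate by parts:
\[
\E X^3=\E\big[2\tr G^3+\psi\cdot\nabla\tr G^2+2H\psi\cdot G\psi\big]
=\E\Big[2\tr G^3+\psi\cdot\nabla B-\sum_kU_k'''\psi_k^3\Big].
\]
Polarisation now gives, with $\psi_a,G_a$ associated with $\theta_a$,
\[
\cum(\theta_1,\theta_2,\theta_3)=\E\Big[2\tr(G_1G_2G_3)-\sum_kU_k'''\psi_{1,k}\psi_{2,k}\psi_{3,k}\Big].
\]
We have
\[
|\tr(G_1G_2G_3)|\le\|G_1\|_{S_r}\|G_2\|_F\|G_3\|_F,\qquad
|\tr(G_1^2G_3)|\le\|G_1\|_{S_r}^{r/2}\|G_1\|_F^{2-r/2}\|G_3\|_F.
\]
The same inequalities for diagonal matrices bound the sum over $k$. Now apply \eqref{eq:pt} and Step 2.
\end{proof}

\subsection{Conditional Means Are Almost Linear}

\begin{lemma}\label{le:lin}
Let $\mu$ be $L$-regular with mean $0$ and covariance $\Sigma$. Define $e_i\geq0$ by $e_i^2=\sum_{j\ne i}|\Sigma_{ij}|^r$. Then
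\[
\E[y\,|\,y_i=a]=a\,\Sigma_{\cdot i}/\Sigma_{ii}+R_i(a),\qquad|R_i(a)|\le Ce_i(1+|a|)^4.
\]
Moreover, $\hat\kappa_i:=(A\Sigma)_{ii}/\Sigma_{ii}$ lies in $[1,A_{ii}]$.
\end{lemma}

\begin{proof}
Put $\theta=-A_{-i,i}$, so $|\theta|\le L$. The law of $y_{-i}$ given $y_i=a$ is $L$-regular, and depends on $a$ through the tilt $a\theta$. Let $M(a)$ and $\Sigma(a)$ be its mean and covariance. Then
\[
w(a):=M'(a)=\Sigma(a)\theta,\qquad\Sigma'(a)=\cum_a(\theta,\cdot,\cdot),\qquad I/L\preceq\Sigma(a)\preceq I.
\]
Let $\varpi$ be the probability law with density $a\mapsto\E[y_i1_{\{y_i>a\}}]/\Sigma_{ii}$. It satisfies $\E[y_if(y_i)]=\Sigma_{ii}\int f'\,d\varpi$, and its moments are bounded by (F1). Hence
\[
\bar w:=\Sigma_{-i,i}/\Sigma_{ii}=\int w\,d\varpi,\qquad|\bar w|_r\le Le_i^{2/r}.
\]

We first bound $|w(a)|_r$. Let $\tilde\theta(a)=\Sigma(a)^{-1}\bar w$, so that $\tilde\theta'=-\Sigma(a)^{-1}\Sigma'(a)\tilde\theta$. By \eqref{eq:c1} with $\theta_1=\tilde\theta(a)$, we have $|\tilde\theta'(a)|\le C|\bar w|_r$. Therefore
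\[
0=\int\Sigma(a)\big(\theta-\tilde\theta(a)\big)\,\varpi(da)=\Big(\int\Sigma(a)\,\varpi(da)\Big)\big(\theta-\tilde\theta(0)\big)+O(|\bar w|_r).
\]
The averaged matrix is at least $I/L$, so $|\theta-\tilde\theta(a)|\le C|\bar w|_r(1+|a|)$. Since $w(a)-\bar w=\Sigma(a)(\theta-\tilde\theta(a))$, it follows that $|w(a)|_r\le C|\bar w|_r(1+|a|)$.

Now \eqref{eq:c2} gives $|w'(a)|\le Ce_i(1+|a|)^2$. Integrating twice, and using $\int w\,d\varpi=\bar w$ and $\E M(y_i)=0$, proves the bound on $R_i$.

Finally, $\hat\kappa_i=\int(A_{ii}-\theta\cdot\Sigma(a)\theta)\,\varpi(da)$. The integrand lies in $[1,A_{ii}]$, because $\Sigma(a)\preceq(A_{-i,-i})^{-1}$ by (F1).
\end{proof}

\subsection{A Self-Improving Bound}\label{ap:boot}

Consider an $L$-regular matched model $\mu$. Let $g$ be the unique vector for which $\tilde\mu\propto e^{g\cdot y}\mu$ has mean zero, and let $\Sigma$ be the covariance of $\tilde\mu$. Define $b_i,c_i\ge0$ by
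\[
b_i^2=\sum_j(\Sigma_{ij}-\Gamma_{ij})^2,\qquad c_i^2=\sum_{j\ne i}|\Gamma_{ij}|^r.
\]

\begin{lemma}\label{le:boot}
There is $\eta=\eta(L)>0$ with the following property. Let $\mathcal I$ be an index set such that $\nu_i$ is Gaussian for $i\notin\mathcal I$, and $b_i,c_i\le\eta$ for $i\in\mathcal I$. Then
\[
\|\Sigma-\Gamma\|_F^2+|g|^2+\sum_{i\in\mathcal I}W_2^2(\tilde\mu_i,\nu_i)\le C\sum_ic_i^2 .
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{le:lin} to $\tilde\mu$. Constants below do not depend on $\eta\le1$. Put $x_i=\Sigma_{ii}-v_i$. By (F1), $v_i\ge1/L$, and so $s_i\le L$. For $i\in\mathcal I$,
\begin{equation}\label{eq:super}
e_i^2+x_i^4\le C(c_i^2+b_i^r).
\end{equation}

\emph{Step 1: the marginals.} Let $i\in\mathcal I$. We have
\[
-(\log\tilde\mu_i)'(a)=U_i'(a)-g_i+\E[(Ay)_i\,|\,y_i=a]=U_i'(a)-g_i+\hat\kappa_ia+(AR_i(a))_i.
\]
Put $\beta_i=\hat\kappa_i-\kappa_i$ and $\hat\nu_i(a)\propto\nu_i(a)e^{g_ia-\beta_ia^2/2}$. This law is $1$-strongly log-concave, so (F2) gives $W_2(\tilde\mu_i,\hat\nu_i)\le Ce_i$. Its first two moments are therefore $O(e_i)$ and $v_i+x_i+O(e_i)$.

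In this two-parameter exponential family, the map from $(g_i,\beta_i)$ to the first two moments is injective. Its second derivatives are bounded by $C$ on a fixed neighbourhood of $0$. Its derivative at $0$ has inverse bounded by $C$. Indeed, centred log-concave laws with variance in $[1/L,1]$ form a compact family, and the covariance of $(a,a^2)$ is non-singular for each of them. For small $\eta$, the inverse function theorem gives
\begin{equation}\label{eq:beta}
|g_i|+|\beta_i|\le C(e_i+|x_i|),\qquad\beta_i=-2x_i/\omega_i+O(e_i+x_i^2),
\end{equation}
where $\omega_i=\Var_{\nu_i}(a^2)-(\E_{\nu_i}a^3)^2/v_i\ge1/C$. Applying (F4) to $f(a)=a^2$ gives
\begin{equation}\label{eq:B}
\omega_i\le2v_i/\kappa_i.
\end{equation}
By (F2) and \eqref{eq:beta}, $W_2(\nu_i,\hat\nu_i)\le C(e_i+|x_i|)$. The same bound follows for $W_2(\tilde\mu_i,\nu_i)$.

\emph{Step 2: the covariance.} For any $i$, integration by parts shows that the $i$th column of $I-\Sigma A$ is $\E[yU_i'(y_i)]$. Let
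\[
\hat s_i=\E[y_iU_i'(y_i)]/\Sigma_{ii}=1/\Sigma_{ii}-\hat\kappa_i.
\]
By Lemma \ref{le:lin}, $\Sigma(A+\diag(\hat s_i))=I-E$, where the $i$th column of $E$ is $\E[R_i(y_i)U_i'(y_i)]$. This column has norm $O(e_i)$, since $\E R_i(y_i)=0$ and $U_i'$ is $L$-Lipschitz.

For $i\notin\mathcal I$ we have $U_i'(a)=s_ia$. Then the column vanishes, $\hat s_i=s_i$, and $g_i=\E U_i'(y_i)=0$. With $\sigma_i=\hat s_i-s_i$, we obtain
\begin{equation}\label{eq:dyson}
\Sigma-\Gamma=-\Sigma\diag(\sigma_i)\Gamma-E\Gamma.
\end{equation}
For $i\in\mathcal I$, we have $\sigma_i=1/\Sigma_{ii}-1/v_i-\beta_i$. So \eqref{eq:beta} and \eqref{eq:B} give
\begin{equation}\label{eq:sigma}
\sigma_i=-D_ix_i+O(e_i+x_i^2),\qquad D_i=\frac1{v_i^2}-\frac2{\omega_i}\le\frac{s_i}{v_i},\qquad|D_i|\le C.
\end{equation}

\emph{Step 3: stability.} Let $\mathcal E^2=\sum_{i\in\mathcal I}(e_i^2+x_i^4)$. Restrict $x$ and $D=\diag(D_i)$ to $\mathcal I$, and let $M=(\Sigma_{ij}\Gamma_{ij})_{i,j\in\mathcal I}$. The diagonal of \eqref{eq:dyson}, together with \eqref{eq:sigma}, gives $|x-MDx|\le C\mathcal E$. By the Schur product theorem and \eqref{eq:sandwich},
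\[
L^{-2}I\preceq M\preceq\diag\big(\Sigma_{ii}/(1+s_i)\big).
\]
Since $|x_i|\le\eta$ and $v_i\le1$, it follows for small $\eta$ that
\[
M^{-1}-D\succeq\diag\Big(\frac{1+s_i}{v_i+x_i}-\frac{s_i}{v_i}\Big)\succeq\tfrac12I.
\]
Hence $|x|\le C\mathcal E$. Then \eqref{eq:sigma} and \eqref{eq:dyson} give $\|\Sigma-\Gamma\|_F\le C\mathcal E$. By \eqref{eq:super},
\[
\mathcal E^2\le C\sum_ic_i^2+C\eta^{r-2}\|\Sigma-\Gamma\|_F^2\le C\sum_ic_i^2+C\eta^{r-2}\mathcal E^2.
\]
As $r>2$, the last term can be absorbed for small $\eta$. Every quantity in the statement has been bounded by $C(\mathcal E^2+|x|^2)$, which completes the proof.
\end{proof}

\subsection{Completion of the Proof}

Take any matched model with $\loc(\Gamma)\le\varepsilon$, and fix $t_0\in(0,1)$.

\emph{Step 1: smoothing that preserves the matching.} For $0<t\le v_i$, let $\nu_i^t$ be the law of $\sqrt{1-t/v_i}\,a+\sqrt t\,\xi$, where $a\sim\nu_i$ and $\xi\sim\mathrm N(0,1)$ are independent. It has mean $0$ and variance $v_i$, and it is Gaussian at $t=v_i$. Also $W_2^2(\nu_i^t,\nu_i)\le2t$.

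By (F3) and $\kappa_iv_i\le1$, this law is $\kappa_i$-strongly log-concave. So $\nu_i^t\propto e^{-U_i^t-\kappa_ia^2/2}$ with $U_i^t$ convex, and $(U_i^t)''\le1/t$. For $n\ge3$, the $n$th derivative of $U_i^t$ is, up to sign, $t^{-n}$ times the $n$th cumulant of the first summand given the sum. That conditional law is $t^{-1}$-strongly log-concave or degenerate, so the derivative is bounded by $C_nt^{-n/2}$. Replacing each $\nu_i$ by some $\nu_i^{t_i}$ in \eqref{eq:ratio} therefore gives a smooth matched model with the same $A$, $S$ and $\Gamma$.

\emph{Step 2: a self-consistent amount of smoothing.} Let $\mathcal B=\{i:v_i\le t_0\}$, and take $t_i=v_i$ on $\mathcal B$. Let the remaining $t_i$ range over the box $\prod_{i\notin\mathcal B}[t_0,v_i]$. The factors of \eqref{eq:ratio} indexed by $\mathcal B$ then equal one, and \eqref{eq:sandwich} passes to principal submatrices. So the marginal on $\mathcal B^c$ is itself a matched model. It is $L$-regular with $L=L(K,t_0)$.

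Define $g(t)$, $b_i(t)$ and $c_i$ for this marginal as in Appendix \ref{ap:boot}. They are continuous in $t$, by dominated convergence and the bounds $I\preceq H\preceq LI$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, with $\chi=0$ on $[0,\eta/2]$ and $\chi=1$ on $[\eta,\infty)$. By Brouwer's theorem there is a $t$ such that
\[
t_i=t_0+(v_i-t_0)\,\chi\big(\max\{b_i(t),c_i\}\big),\qquad i\notin\mathcal B.
\]
At this $t$, Lemma \ref{le:boot} applies with $\mathcal I=\{i:t_i<v_i\}$. By H\"older's inequality and $\|\Gamma\|_F^2\le d$, we have $\sum_ic_i^2\le d\varepsilon^{(r-2)/2}$.

Below, $\varepsilon'$ denotes $\varepsilon^{(r-2)/2}$ times a constant depending on $K$ and $t_0$. An index with $t_i>t_0$ has $\max\{b_i,c_i\}>\eta/2$. By the lemma, there are at most $\varepsilon'd$ such indices.

Let $\tilde\mu$ be the smoothed model on $\R^d$, tilted by $g$ with $g_i=0$ on $\mathcal B$, and let $\tilde\Sigma$ be its covariance. It has mean zero, because the conditional law of $y_{\mathcal B}$ is the same as under $\gamma_\Gamma$. For $i\in\mathcal B$, (F1) and \eqref{eq:sandwich} give $\tilde\Sigma_{ii}\le1/(1+s_i)\le Kt_0$. Since $\tilde\Sigma,\Gamma\preceq I$, the corresponding rows of both matrices have squared norm at most $Kt_0$. Also $W_2(\tilde\mu_i,\nu_i)\le2$ for every $i$. Altogether,
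\begin{equation}\label{eq:surr}
|g|^2\le\varepsilon'd,\qquad\|\tilde\Sigma-\Gamma\|_F^2+\sum_iW_2^2(\tilde\mu_i,\nu_i)\le(C_Kt_0+\varepsilon')\,d.
\end{equation}

\emph{Step 3: removing the smoothing.} We use a Gaussian auxiliary variable, as in \cite{bb}. Put $\bar A=2KI-A$. Let $P$ be the Markov kernel that draws $\xi\sim\mathrm N(\bar Ay,\bar A)$ and then draws new co-ordinates independently from
\[
p_i(a|\xi_i)\propto e^{-U_i(a)-Ka^2+\xi_ia}\propto\nu_i(a)\,e^{\xi_ia-(2K-\kappa_i)a^2/2}.
\]
This is a two-block Gibbs sampler, and it preserves $\mu$. By (F2), the map $\xi_i\mapsto p_i(\cdot|\xi_i)$ is $(2K)^{-1}$-Lipschitz in $W_2$. Since $\|\bar A\|\le2K-1$, the kernel contracts $W_2$ by the factor $1-1/(2K)$.

Define $\tilde p_i$ in the same way from $\nu_i^{t_i}$. The kernel that uses $\tilde p_i(\cdot|\xi_i+g_i)$ preserves $\tilde\mu$. Therefore
\[
W_2(\mu,\tilde\mu)\le2K\,W_2(\tilde\mu P,\tilde\mu)\le|g|+2K\Big(\sum_i\E\,W_2^2\big(p_i(\cdot|\xi_i),\tilde p_i(\cdot|\xi_i)\big)\Big)^{1/2},
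\]
where $\xi$ is generated from $y\sim\tilde\mu$. As $\tilde\mu$ is centred, (F1) gives $\E\xi_i^4\le C_K$.

At $\xi_i=0$, both $p_i$ and $\tilde p_i$ have second moment at most $1$, because the weight decreases in $a^2$. By the Lipschitz property, their squared distance is at most $C(1+\xi_i^2)$ for every $\xi_i$.

For indices with $t_i\le t_0$ and $\xi_i$ in a bounded set, this distance tends to zero as $t_0\to0$, uniformly over models. To see this, take any sequence of such cases. Along a subsequence, $\xi_i$ and $\kappa_i$ converge, and $\nu_i$ and $\nu_i^{t_i}$ have a common weak limit. The weights are positive and continuous. They are bounded and converge uniformly, also after multiplication by $a^2$. So the two reweighted laws have a common limit in $W_2$.

By uniform integrability, each expectation with $t_i\le t_0$ is thus at most some $\omega_K(t_0)$, where $\omega_K(t_0)\to0$ as $t_0\to0$. The others are at most $C_K$. Hence
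\begin{equation}\label{eq:W}
W_2^2(\mu,\tilde\mu)\le\big(C_K\omega_K(t_0)+\varepsilon'\big)\,d.
\end{equation}

The left side bounds both $|\E_\mu y|^2$ and $\sum_iW_2^2(\mu_i,\tilde\mu_i)$. For an optimal coupling $(y,\tilde y)$,
\[
\Cov(y)-\Cov(\tilde y)=\Cov(y,y-\tilde y)+\Cov(y-\tilde y,\tilde y).
\]
This has Frobenius norm at most $2W_2(\mu,\tilde\mu)$, because both covariances are at most $I$. Combine \eqref{eq:surr} and \eqref{eq:W}, choosing first $t_0$ and then $\varepsilon$. This proves the first assertion of the theorem.

\emph{Step 4: the normalising constant.} Put $\Gamma_0=\diag(v_i)$ and $\Gamma_\tau=\Gamma_0+\tau(\Gamma-\Gamma_0)$ for $\tau\in[0,1]$. Each $\Gamma_\tau$ satisfies \eqref{eq:sandwich}, has diagonal $(v_i)$, and has $\loc(\Gamma_\tau)\le\varepsilon$. So \eqref{eq:ratio} defines matched models $\mu_\tau$, with $\mathcal Z_0=1$ and
\[
\frac{d}{d\tau}\log\mathcal Z_\tau=\tfrac12\tr\big[B_\tau(\E_{\mu_\tau}yy^\top-\Gamma_\tau)\big],\qquad B_\tau=\Gamma_\tau^{-1}(\Gamma-\Gamma_0)\Gamma_\tau^{-1}.
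\]
By \eqref{eq:sandwich}, $\pm(\Gamma-\Gamma_0)\preceq K(I+S)^{-2}$ and $\|\Gamma_\tau^{-1}(I+S)^{-1}\|\le K$. Thus $\|B_\tau\|\le K^3$, and the derivative is at most
\[
\tfrac12K^3\big(\sqrt d\,\|\Cov_{\mu_\tau}(y)-\Gamma_\tau\|_F+|\E_{\mu_\tau}y|^2\big)
\]
in absolute value. Apply the first assertion with a smaller $\delta$, and integrate over $\tau$. \qed

\section{Proofs of Proposition \ref{pr:N} and Theorem \ref{th:main}}

Here constants depend only on $K$. By (F1), $0<\Lambda_i''\le1/A_{ii}$, and $\Lambda_i'''$ and $\Lambda_i''''$ are uniformly bounded. If $D$ is diagonal with $0<D_{ii}\le1/A_{ii}$, then $D^{-1}-J\succeq A$. Hence
\begin{equation}\label{eq:res}
\|(I-DJ)^{-1}\|=\|I+(D^{-1}-J)^{-1}J\|\le1+K.
\end{equation}
Put $\Psi_i(u)=u_i-\Lambda_i'((Ju)_i)$. The mean value theorem and \eqref{eq:res} give
\begin{equation}\label{eq:Psi}
|u-u'|\le(1+K)\,|\Psi(u)-\Psi(u')|.
\end{equation}

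\begin{proof}[Proof of Proposition \ref{pr:N}]
Given a draw from $Q_i$, let $\zeta\sim\mathrm N(V_i(\bar a-m_i),V_i/N)$. Conditionally on $\zeta$, the $a^{(n)}$ are independent with law $q_i(\cdot|\lambda_i+\zeta)$, where $\lambda_i=(Jm)_i$. We have $\E\zeta=0$ and $N\Var\zeta=V_i+V_i^2v_i$. By (F1), $\E|\zeta|^n=O(N^{-n/2})$ for $n\le4$.

By \eqref{eq:V}, under $\gamma_\Gamma$ the law of $(Jy)_i$ given $y_i$ is $\mathrm N(V_iy_i,V_i)$. So $V_i+V_i^2v_i=(J\Gamma J)_{ii}$. Taylor expansion of $m_i=\E\Lambda_i'(\lambda_i+\zeta)$ now gives \eqref{eq:onsager}. The bound on $m-m^\infty$ follows from \eqref{eq:Psi}.

Let $\ell_i=\Lambda_i''(\lambda_i)$. The law of total variance gives
\[
v_i=\E\Lambda_i''(\lambda_i+\zeta)+N\Var\Lambda_i'(\lambda_i+\zeta)=\ell_i+\ell_i^2(V_i+V_i^2v_i)+O(N^{-1/2}).
\]
Equivalently, $(1+\ell_iV_i)\{v_i-\ell_i(1+V_iv_i)\}=O(N^{-1/2})$. Hence $D_{ii}:=v_i/(1+V_iv_i)$ equals $\ell_i+O(N^{-1/2})$, and $\Gamma=(D^{-1}-J)^{-1}$. With $D^\infty=\diag(\Lambda_i''((Jm^\infty)_i))$, we have $\|D-D^\infty\|_F^2=O(d/N)$ and
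\[
\Gamma-\Gamma^\infty=(I-DJ)^{-1}(D-D^\infty)(I-JD^\infty)^{-1}.
\]
The last claim follows from \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $y=\sqrt N(\bar z-m)$. Let $h_i$ be the density of $\sqrt N(\bar a-m_i)$ under $q_i(\cdot|(Jm)_i)^{\otimes N}$. Since
\[
\tfrac N2\bar z^\top J\bar z=\tfrac12y^\top Jy+N\bar z^\top Jm-\tfrac N2m^\top Jm,
\]
the density of $y$ under $\Pi_N$ is proportional to $e^{y^\top Jy/2}\prod_ih_i(y_i)$. By (F3), $h_i$ is $A_{ii}$-strongly log-concave. So this density has the form \eqref{eq:target}, with the same $A$.

Take $\kappa_i=A_{ii}-V_i$ and $s_i=1/v_i-\kappa_i\ge0$. Then $\nu_i(a)=h_i(a)e^{V_ia^2/2}/n_i$ is the law of $\sqrt N(\bar a-m_i)$ under $Q_i$. Equations \eqref{eq:tap} say exactly that the model is matched. Collecting normalising constants gives $\log Z_N=N\mathcal F_N+\log\mathcal Z$. Theorem \ref{th:core}, with any tolerance $\delta'\le\delta$, yields (ii)--(iv) and
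\begin{equation}\label{eq:weak}
N|\bar m_N-m|^2\le\delta'd.
\end{equation}

It remains to sharpen \eqref{eq:weak}. Expanding $(\bar m_N)_i=\E_{\Pi_N}\Lambda_i'((J\bar z)_i)$ and using (F1), we find that \eqref{eq:onsager} also holds with $(\bar m_N,\Sigma_N)$ in place of $(m,\Gamma)$. Subtract the two expansions and apply \eqref{eq:Psi}:
\[
N^2|\bar m_N-m|^2\le C\big(|\bar m_N-m|^2+\|\Sigma_N-\Gamma\|_F^2+d/N\big)\le C'(\delta'+1/N)\,d.
\]
For $N\ge N_0:=2C'/\delta$, this proves (i) when $\delta'\le\delta/(2C')$. For $N<N_0$, use \eqref{eq:weak} with $\delta'\le\delta/N_0$.
\end{proof}

\section{Proof of Proposition \ref{pr:haar}}

Changing the sign of a column of $O$ leaves $A$ unchanged, so we may take $O$ uniform on $SO(d)$. There, a function that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-cdt^2}$ \cite{meckes}.

Fix $S$. The map $O\mapsto\Gamma_S=(A+S)^{-1}$ is $2K$-Lipschitz. The law of $\Gamma_S$ is invariant under conjugation by diagonal sign matrices, so its off-diagonal entries are centred. By concentration, their fourth moments are at most $C_K/d^2$. The function $f_S=(d\loc(\Gamma_S))^{1/4}$ therefore has mean at most $C_K$, and it too is $2K$-Lipschitz.

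Put $u_i=1/(1+s_i)\in(0,1]$. For two diagonal matrices $S$ and $S'$,
\[
\Gamma_S-\Gamma_{S'}=[\Gamma_S(I+S)]\,\diag(u_i-u_i')\,[(I+S')\Gamma_{S'}],
\]
and each bracket has norm at most $K$. So $|f_S-f_{S'}|\le K^2|u-u'|$. It is thus enough to bound $f_S$ on the $d^d$ points $u\in\{1/d,2/d,\dots,1\}^d$. A union bound with $t=C_K\sqrt{\log d}$ completes the proof. \qed

\end{document}
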